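# Gossip Distillation Converges at Every Distillation Weight: Sharp Error Floors without Alignment or Small-Gain Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In peer-to-peer (P2P) knowledge distillation (KD), devices with different architectures learn together by exchanging soft predictions along random edges. Fang et al. (2026) proved that this process converges, on time average, to an $O(\eta)+O(B_f^2)+O(\zeta_f^2)$ neighbourhood, where $B_f$ measures missing capacity and $\zeta_f$ measures task heterogeneity. Their theorem needs two alignment margins, a small-gain inequality, bounded logits, and frozen, well-conditioned kernels.

We prove convergence of the same algorithm without these conditions, for every connected graph and every distillation weight. Kernel drift enters only through the capacity term. Let $\kappa$ be the ratio of KD weight to task weight and $\lambda$ the normalized spectral gap. On regular graphs with a common input law, our ensemble error floor is of order $(1+\kappa)B^2+\zeta^2/(1+\kappa\lambda)$, and our disagreement floor is smaller by a factor $1+\kappa\lambda$. Each term is attained up to an absolute constant.

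For frozen kernels and bounded logits, we also prove geometric convergence of the last iterate to a neighbourhood. For linearized peers with full-rank kernels we identify the exact limit, which does not depend on the architectures.

## 1 Introduction

Devices that run different networks have no common parameter vector to average, but they can compare predictions. In gossip distillation, two neighbours meet at a random time. Each takes one gradient step on its private cross-entropy plus a KL divergence from the other's soft labels.

Fang et al. (2026) gave what is, to our knowledge, the only convergence theorem for this protocol. For the mean predictor $\bar p^t$ and the expected disagreement $\Psi_t$, they show

$$
\frac1T\sum_{t<T}\Big[\mathbb E\|\nabla_fF(\bar p^t)\|^2+c\Psi_t\Big]\le \frac{C_0}{\eta T}+C_1\eta+C_2B_f^2+C_3\zeta_f^2. \tag{1}
$$

Their proof bounds consensus and task descent separately, treating each as a perturbation of the other. This requires a small-gain inequality, which a smaller step size cannot enforce. It also requires an alignment assumption (their A10) along the whole trajectory. The margin in that assumption already fails for two linear peers with complementary features, as we show in Section 2.2.

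We use a single potential, the squared parameter distance to a fixed comparator. The difficulty is that distillation from a detached teacher is not gradient descent on a joint objective, so the usual convexity argument does not apply. We replace it with a relative-entropy inequality on the graph (Lemma 2), which holds for all logits and involves no kernel.

**Contributions.** Our main result, Theorem 2, bounds optimality error and disagreement with no alignment, small-gain, conditioning, bounded-logit or step-size condition. Its constants are explicit, and it allows nonlinear networks and reference measures of infinite support. It also shows that the distillation weight can remove the heterogeneity floor (Corollary 2). Theorem 3 works in the perturbed frozen-kernel model of Fang et al. and upgrades (1) to a geometric last-iterate bound, again without alignment or small gain. Theorem 4 finds the exact limit for expressive peers. Theorem 5 gives matching lower bounds for the floors.

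### 1.1 Related Work

**Decentralized optimization.** Gossip averaging and decentralized SGD are analysed in a shared parameter space (Boyd et al. 2006; Lian et al. 2017; Koloskova et al. 2020). For quadratic graph penalties, disagreement is known to decrease with the product of coupling strength and spectral gap (Jung 2024). The linear equilibrium in Theorem 4 is that of Friedkin and Johnsen (1990), and it also appears in model propagation (Vanhaesebrouck et al. 2017). Our contribution there is to show that nonlinear KD dynamics with unequal kernels converge to it globally.

**Distillation among peers.** KD in the form used here is due to Hinton et al. (2015). For a different decentralized algorithm, Bistritz et al. (2020) prove that the gradients of the regularized local losses vanish almost surely. Taya et al. (2022) prove convergence of an idealized scheme that updates functions directly, and we borrow their description of private data by densities. Taya et al. (2026) develop an ADMM variant. Fan et al. (2023) prove consensus for interpolating agents without concept shift. Afonin and Karimireddy (2022) show that alternating distillation between kernel regressors can lose information. None of these works treats the random-edge SGD process of (1).

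**Proof ideas from elsewhere.** The protocol, the observables and the quantities $B_f,\zeta_f$ come from Fang et al. (2026). Evaluating a fixed comparator with the features of the current iterate follows Ji and Telgarsky (2020) and Ji et al. (2021). Lemma 2 is modelled on classical relative-entropy computations for reaction networks and linear evolution equations (Horn and Jackson 1972; Michel et al. 2005).

## 2 Preliminaries

### 2.1 Notation

Products, quotients and logarithms of class vectors are entrywise. To *centre* a class vector is to subtract its mean entry. Functional gradients are taken tangent to the simplex, so they are centred. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^C$.

| Symbol | Meaning |
|---|---|
| $N,\ d_i,\ \bar d,\ m_i$ | $N\ge2$ peers on a connected graph; degrees, mean degree, and $m_i=d_i/\bar d$ |
| $\mathcal L,\ \lambda$ | Laplacian and normalized gap $\lambda=\lambda_2(\mathcal L)/\bar d\in(0,2]$ |
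| $\operatorname{Av}_i,\ \operatorname{Av}_{ij}$ | Uniform averages over peers and over directed edges |
| $\mathcal H$ | $L^2(\mu;\mathbb R^C)$ for a reference probability measure $\mu$ |
| $s_i(\theta),\ J_i(\theta)$ | Centred logits divided by the temperature $\tau$, and their Jacobian |
| $P_i,\ \bar p$ | $P_i=\operatorname{softmax}(s_i)$ and $\bar p=\operatorname{Av}_iP_i$ |
| $\psi,\ \Psi_t$ | $\psi=\operatorname{Av}_i\lVert P_i-\bar p\rVert^2$ and $\Psi_t=\mathbb E\psi_t$ |
| $\alpha,\ \eta,\ h$ | KD weight in $(0,1)$, step size, and $h=(1-\alpha)\eta$ |
| $\kappa,\ \Lambda$ | Coupling $\kappa=\alpha\tau^2/(1-\alpha)$ and $\Lambda=\kappa\lambda$ |

Degree counting and the Poincaré inequality give

$$
\operatorname{Av}_{ij}u_i=\operatorname{Av}_{ij}u_j=\operatorname{Av}_im_iu_i,\qquad \operatorname{Av}_{ij}\|P_i-P_j\|^2\ge2\lambda\psi. \tag{2}
$$

### 2.2 Core Assumptions

**(H1) Data.** The input law of peer $i$ has a density $w_i\le w_+$ with respect to $\mu$. Its label law at $x$, after any smoothing, is $Y_i(x)$. The peers jointly cover the inputs, and the pooled label law is interior:

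$$
\bar w:=\operatorname{Av}_iw_i\ge w_->0,\qquad q^\star:=\frac{\sum_iw_iY_i}{\sum_iw_i}\ge q_{\min}>0 .
$$

An individual peer may lack whole input regions or whole classes. For finite $\mu$, H1 says that each cross-entropy risk is a function on $\mathcal H$ and that their average has a unique interior minimizer. This is how the risks are treated in (1).

**(H2) Gradients.** Each map $\theta\mapsto s_i(\theta)\in\mathcal H$ is differentiable with $\|J_i\|\le G$. Given the past and the active edge, minibatch gradients are unbiased and have second moment at most $\Gamma^2$, uniformly in $\alpha$.

If the Jacobian at every single input has norm at most $G$, one can take $\Gamma=\sqrt2\,G\max\{1,\tau^2\}$.

**A case outside the earlier theorem.** Take two linear peers and two inputs. Peer $k$ has free logits at $x_k$ and is fixed at $q^\star$ on the other input, so $B_f=0$. The squared normal components of the two KD pulls sum to $\|P_1-P_2\|^2$. Whenever the peers disagree, A10 of Fang et al. therefore forces $\gamma_{\rm KD}\ge2(p_{\min}/\tau)^2$ in their notation. Their margin allows at most $(p_{\min}/\tau)^2$. Our results cover this example.

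## 3 System Architecture

### 3.1 Random-Edge Events and the Student Update

Peer $i$ holds parameters $\theta_i$ and teacher parameters $\tilde\theta_i$, which are initially equal. A tilde always marks a teacher quantity. We condition on the initialization throughout.

> **Algorithm 1** (Fang et al. 2026). At each event:
>
> 1. Draw an edge $\{i,j\}$ uniformly, independently of the past.
> 2. Peer $i$ takes an SGD step of size $\eta$ on
> $$(1-\alpha)\frac{\nu_i}{m_i}\,\ell_{\rm CE}(P_i(x),y)+\alpha\tau^2\,\mathrm{KL}\big(\tilde P_j(x')\,\|\,P_i(x')\big),$$
> where $(x,y)$ is private and $x'\sim\mu$. Peer $j$ does the same. Both use the states from before the event.
> 3. Both endpoints set $\tilde\theta\leftarrow\beta\tilde\theta+(1-\beta)\theta$, where $0\le\beta<1$. Live teachers correspond to $\beta=0$.

The original algorithm has $\nu_i=m_i$. Our proofs also cover two optional variants. The *degree-corrected* variant takes $\nu_i=1$. The *projected* variant projects $\theta_i$ after each step onto a closed convex set $\mathcal K_i\ni\theta_i^0$. Without projection, $\mathcal K_i$ denotes the whole parameter space.

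Put $a_i=\nu_iw_i$. The conditional mean of the gradient in step 2 is $(1-\alpha)J_i^*R_{ij}$, where

$$
R_{ij}=\frac{a_i}{m_i}(P_i-Y_i)+\kappa(P_i-\tilde P_j). \tag{3}
$$

### 3.2 Network Objective

The local risks are $F_i(p)=-\int w_i\langle Y_i,\log p\rangle\,d\mu$. Their average $F$ is minimized by $q^\star$. Let $s^\star$ be the centred version of $\log q^\star$. We bound

$$
\mathcal E:=\|\bar p-q^\star\|^2+(1+\Lambda)\psi\ \ge\ \operatorname{Av}_i\|P_i-q^\star\|^2 .
$$

This quantity controls stationarity. The logit gradient of $F$ at $\bar p$ is $\bar w(\bar p-q^\star)$. The gradient in (1) is the centred version of $\bar w(\bar p-q^\star)/\bar p$. If all probabilities are at least $p_{\min}$, as is assumed for (1), then

$$
\|\nabla_fF(\bar p)\|\le (w_+/p_{\min})\,\|\bar p-q^\star\|. \tag{4}
$$

### 3.3 Problem Constants

**Heterogeneity.** Let $g_i=\nabla_fF_i(q^\star)$, the centred version of $-w_iY_i/q^\star$. Then $\sum_ig_i=0$. Set $\zeta^2=\operatorname{Av}_i\|g_i\|^2$. Since $\zeta_f^2$ bounds the gradient dispersion at every predictor, $\zeta\le\zeta_f$.

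**Capacity.** Fix any comparators $\theta_i^\circ\in\mathcal K_i$, and set

$$
D_0^2=\sum_i\|\theta_i^0-\theta_i^\circ\|^2,\qquad B^2=\operatorname{Av}_i\|s_i(\theta_i^\circ)-s^\star\|^2 .
$$

Thus $B$ is the logit form of $B_f$. If the comparators realize the reachable predictors nearest to $q^\star$, and these and $q^\star$ have entries at least $p_{\min}$, then Lemma 1 gives $2B_f\le B\le B_f/p_{\min}$.

For nonlinear networks, we evaluate the comparator in the current linearization:

$$
b_i^t=s_i(\theta_i^t)+J_i(\theta_i^t)(\theta_i^\circ-\theta_i^t)-s^\star,\qquad B_T^2=\frac1T\sum_{t<T}\mathbb E\operatorname{Av}_i\|b_i^t\|^2 .
$$

We call a peer *affine* if $s_i$ is affine in $\theta_i$, as for a linearized network.

**Balance and coverage.** Define

$$
A=\max_i\max\{m_i,\|a_i\|_\infty\}\ge1,\qquad \chi^2=\operatorname{Av}_i(\nu_i-1)^2,\qquad \rho=\chi^2+\frac{A^2}{1+\Lambda}.
$$

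We have $\chi=0$ on regular graphs, and on every graph under degree correction. Let $\omega$ be the largest number in $(0,1]$ such that, for almost every $x$ and all $v\in\mathbb R^N$,

$$
\operatorname{Av}_ia_i(x)v_i^2+\Lambda\operatorname{Var}(v)\ge\omega\big[\bar v^2+(1+\Lambda)\operatorname{Var}(v)\big]. \tag{5}
$$

Such a number always exists. With $a_-=w_-\min_i\nu_i$, we have $a_-\bar v^2\le2\operatorname{Av}_ia_iv_i^2+2A\operatorname{Var}(v)$, and therefore

$$
\omega\ge\min\Big\{\frac{a_-}2,\ \frac{\Lambda}{1+\Lambda+2A/a_-}\Big\}. \tag{6}
$$

We call a problem *balanced* if the graph is regular and $w_i\equiv1$. Then $A=\omega=1$ and $\rho=1/(1+\Lambda)$.

## 4 Theoretical Convergence Analysis

All proofs for this section are in Appendix A.

### 4.1 KD Geometry

**Lemma 1 (Softmax geometry).** Let $P,P'$ have centred logits $s,s'$, and let $\mathsf M(P)=\operatorname{diag}P-PP^\top$.

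1. $0\preceq\mathsf M(P)\preceq\frac12I$ and $|P-P'|\le\frac12|s-s'|$. If $P,P'\ge p_{\min}$, then $|s-s'|\le|P-P'|/p_{\min}$.
2. $\mathrm{KL}(P\|P')\ge|P-P'|^2$.
3. If a distribution $q$ satisfies $q\ge q_{\min}$, then $s\mapsto\mathrm{KL}(\operatorname{softmax}s\,\|\,q)$ is globally $(1+\log(1/q_{\min}))$-Lipschitz.

The next lemma compares the peers with an arbitrary profile of distributions, which need not be in consensus.

**Lemma 2 (Entropy inequality on the graph).** Fix an input, numbers $a_i,\kappa\ge0$, and positive distributions $q_1,\dots,q_N$. Put

$$
r_i=a_i(q_i-Y_i)+\frac\kappa{\bar d}(\mathcal Lq)_i,\qquad K_i=\mathrm{KL}(P_i\|q_i),\qquad \tilde K_i=\mathrm{KL}(\tilde P_i\|q_i).
$$

There are numbers $I_{ij}\ge0$, equal to $\mathrm{KL}(\tilde P_j\|P_i)$ when $q_i=q_j$, such that

$$
\begin{aligned}
\operatorname{Av}_{ij}\Big\langle\log\frac{P_i}{q_i},R_{ij}\Big\rangle\ \ge\ &\operatorname{Av}_ia_iK_i+\operatorname{Av}_i\Big\langle P_i-q_i,\frac{r_i}{q_i}\Big\rangle\\
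&+\kappa\operatorname{Av}_{ij}I_{ij}+\kappa\operatorname{Av}_im_i(K_i-\tilde K_i).
\end{aligned}
$$

The last term vanishes for live teachers, because each peer teaches as often as it learns.

### 4.2 Global KD Dissipation

Let $\ell=\operatorname{Av}_im_i\|s_i-\tilde s_i\|$ be the teacher lag, let $c_q=2+\log(1/q_{\min})$, and define

$$
\Phi(u)=A(1+\kappa)u+\frac{5\rho\zeta^2}{4\omega}.
$$

**Theorem 1 (Joint task and KD dissipation).** Under H1, for all student logits, all teacher logits and all $b_1,\dots,b_N\in\mathcal H$,

$$
\operatorname{Av}_{ij}\langle s_i-s^\star-b_i,R_{ij}\rangle\ge\frac\omega4\mathcal E-\Phi\big(\operatorname{Av}_i\|b_i\|^2\big)-\kappa c_q\ell .
$$

The task force and the KD force both contribute positively to the first term on the right, so no small-gain condition arises. Tangent spaces do not appear, so no alignment condition arises either.

### 4.3 Descent and Staleness

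**Lemma 3 (Comparator descent).** Under H2, the potential $V_t=\sum_i\|\theta_i^t-\theta_i^\circ\|^2$ satisfies

$$
\mathbb E_tV_{t+1}\le V_t-4h\operatorname{Av}_{ij}\langle s_i^t-s^\star-b_i^t,R_{ij}^t\rangle+2\eta^2\Gamma^2 .
$$

**Lemma 4 (Teacher lag).** Under H2, $\mathbb E\ell_t\le G\Gamma\beta\eta/(1-\beta)$ for every $t$.

### 4.4 Coupled Bound

**Theorem 2 (Main convergence result).** Assume H1 and H2. For every connected graph, every $\alpha\in(0,1)$, every $\eta>0$ and every $T\ge1$,

$$
\boxed{\ \frac1T\sum_{t<T}\Big[\mathbb E\|\bar p^t-q^\star\|^2+(1+\Lambda)\Psi_t\Big]\le\frac1\omega\Big[\frac{D_0^2}{(1-\alpha)\eta T}+C_\eta\eta+4A(1+\kappa)B_T^2+\frac{5\rho\zeta^2}{\omega}\Big]\ } \tag{7}
$$

where

$$
C_\eta=\frac{2\Gamma^2}{1-\alpha}+\frac{4\kappa c_qG\Gamma\beta}{1-\beta}.
$$

For balanced problems, the last two terms of (7) equal

$$
4(1+\kappa)B_T^2+\frac{5\zeta^2}{1+\kappa\lambda}. \tag{8}
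$$

When logits are bounded, (4) turns (7) into a bound of the form (1). The following corollary controls $B_T$. It also treats private data that are disjoint from a finite reference set.

**Corollary 1 (Model classes and sampled reference sets).**

(a) For affine peers, $B_T=B$, whatever the ranks and ranges of their kernels.

(b) If each $J_i$ is $L$-Lipschitz and $\|\theta_i^t-\theta_i^\circ\|\le\varrho$ for all $i$ and $t<T$, then $B_T\le B+L\varrho^2/2$.

(c) Suppose the peers are affine with Jacobians of norm at most $G$ at every input, teachers are live, and each $\mathcal K_i$ has diameter at most $\varrho$. Let distillation use only a fixed set of $M$ independent samples from $\mu$. Then (7) holds in $L^2(\mu)$, in expectation over this set, with $23\kappa G\varrho\sqrt{C/M}$ added inside the right-hand bracket.

The radius condition in (b) holds under projection onto sets of diameter $\varrho$. Without projection, it holds with $\varrho=D_0+\eta\Gamma T$ when gradients are bounded by $\Gamma$. For example, consider $s(x;\theta)=W^{-1/2}\sum_{k\le W}v_k\phi(\langle\theta_k,x\rangle)$ with fixed centred $v_k$ and $|v_k|,|x|,|\phi'|,|\phi''|\le1$. Here $L\le W^{-1/2}$, so kernel drift adds $O(\varrho^4/W)$ to the squared capacity error.

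**Corollary 2 (Removing the heterogeneity floor).** Let the peers be affine with $B=0$, let $\chi=0$, and let $\zeta$ be arbitrary. With $\kappa=T^{1/4}$ and $\eta=T^{-1/2}$,

$$
\frac1T\sum_{t<T}\mathbb E\|\bar p^t-q^\star\|^2=O(T^{-1/4}),\qquad \frac1T\sum_{t<T}\Psi_t=O(T^{-1/2}).
$$

For a balanced affine problem with $B,\zeta>0$, the choice $\kappa=\zeta/(B\sqrt\lambda)$ makes (8) at most $4B^2+9B\zeta/\sqrt\lambda$.

### 4.5 The Last Iterate

We now replace H2 by the bridge model of Fang et al. (their A1, A4 and staleness bound), written in scaled logits. Let $\mu$ have finite support.

**(S1)** All entries of $P_i^t$ and $q^\star$ are at least $p_{\min}$, and $\mathbb E\operatorname{Av}_i\|P_i^t-\tilde P_i^t\|^2=O(\eta^2)$ uniformly in $t$.

**(S2)** Each peer has a fixed positive semidefinite kernel $\Theta_i$ whose nonzero eigenvalues lie in $[k_-,k_+]$, with $k_->0$. An active peer moves by

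$$
s_i^{t+1}-s_i^t=-h(\Theta_iR_{ij}+\delta_i)+r_i^z+\xi_i,\qquad \delta_i,r_i^z,\xi_i\in\operatorname{range}\Theta_i .
$$

Given the past and the edge, $\mathbb E\xi_i=0$, $\mathbb E\|\xi_i\|^2=O(\eta^2)$ and $\mathbb E\|r_i^z\|^2=O(\eta^4)$, uniformly in $t$. The residuals $\delta_i$ are determined by the past and satisfy

$$
\operatorname{Av}_i\|\delta_i\|^2\le\chi_G\operatorname{Av}_i\|\nabla_fF_i(P_i^t)\|^2+\delta_0^2 .
$$

The range condition is automatic when the kernel is frozen along each step, since $\operatorname{range}J=\operatorname{range}JJ^*$. Fang et al. take $\delta_0^2=\chi_BB_f^2+\chi_\zeta\zeta_f^2$. They state the residual in probability coordinates, which changes its norm by a factor of at most $1/p_{\min}$. In this subsection, $B$ is the root mean square distance from $s^\star$ to the reachable spaces $s_i^0+\operatorname{range}\Theta_i$.

**Theorem 3 (Geometric last-iterate bound).** Assume H1, S1 and S2. Set

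$$
H=\frac{8A^2}{\omega k_-^2p_{\min}^2},\qquad r_0=\frac{(1-\alpha)\omega k_-p_{\min}^2}{2N},\qquad \Phi'=\Phi(B^2)+H(\delta_0^2+2\chi_G\zeta^2).
$$

Suppose $\chi_G\le\omega p_{\min}^4/(32Hw_+^2)$ and $0<\eta\le\min\{1,1/r_0\}$. Then, uniformly in $T$,

$$
\mathbb E\|\bar p^T-q^\star\|^2+\Psi_T\le\frac{k_+}{k_-p_{\min}^2}\Big[(1-r_0\eta)^T+\frac{3\Phi'}\omega\Big]+O(\eta).
$$

Moreover, $\frac1T\sum_{t<T}\mathbb E\mathcal E_t\le O(1/(\eta T))+O(\eta)+8\Phi'/\omega$.

The only margin left is the one on $\chi_G$. The proof of (1) also needs such a margin, with a different threshold. When the mean update is exactly (3), one has $\chi_G=\delta_0=0$.

### 4.6 The Exact Limit

At each input, define $P^\infty=(P_i^\infty)_i$ by the linear system

$$
a_i(P_i^\infty-Y_i)+\frac\kappa{\bar d}(\mathcal LP^\infty)_i=0. \tag{9}
$$

**Theorem 4 (Architecture-independent limit).** Assume H1 and H2. System (9) has a unique solution, consisting of distributions with entries at least some $q_{\min}^\infty>0$. Let $s_i^\infty$ be their centred logits. Define $B_T^\infty$ and $C_\eta^\infty$ like $B_T$ and $C_\eta$, with $s_i^\infty$ and $q^\infty_{\min}$ in place of $s^\star$ and $q_{\min}$. Then

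$$
\frac1T\sum_{t<T}\mathbb E\operatorname{Av}_i\int a_i\,\mathrm{KL}(P_i^t\|P_i^\infty)\,d\mu\le\frac{D_0^2}{4(1-\alpha)\eta T}+\frac{C_\eta^\infty\eta}4+\sqrt2A(1+\kappa)B_T^\infty .
$$

If $\chi=0$, the same bound holds for $\frac1T\sum_{t<T}\mathbb E[F(\hat p^t)-F(q^\star)]$, where $\hat p=\sum_iw_iP_i/\sum_iw_i$.

Affine peers with full-rank kernels on a finite support can realize $P^\infty$, so one can take $B_T^\infty=0$. In a balanced problem $\hat p=\bar p$, and $\eta=T^{-1/2}$ gives time-averaged excess risk $O(T^{-1/2})$ at every fixed $\alpha$.

Fang et al. observe that heterogeneity leaves a nonzero disagreement at fixed $\alpha$. For such expressive peers, (9) determines that disagreement exactly, and the ensemble has no floor at all.

## 5 Sharpness of the Bound

We test the bound on instances whose behaviour can be determined analytically. Write

$$
\underline{\mathrm{Err}}=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\bar p^t-q^\star\|^2,\qquad \underline\Psi=\liminf_{T\to\infty}\frac1T\sum_{t<T}\Psi_t .
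$$

**Theorem 5 (Matching floors).** Fix a connected regular graph, $\alpha\in(0,1)$ and $\tau>0$. For every sufficiently small $\varepsilon>0$, each statement below holds for some balanced two-class problem with affine peers, live teachers and no projection. It holds for every initialization and every $0<\eta\le\varepsilon^2$. Here $B$ uses the best comparators, and the nonzero one of $B,\zeta$ is proportional to $\varepsilon$.

(a) $\zeta=0$ and $\underline{\mathrm{Err}}\ge\frac1{17}(1+\kappa)B^2$.

(b) $\zeta=0$ and $(1+\Lambda)\underline\Psi\ge\frac1{17}(1+\kappa)B^2$.

(c) $B=0$ and $(1+\Lambda)\underline\Psi\ge\frac1{17}\zeta^2/(1+\Lambda)$.

(d) Provided the graph is vertex-transitive, $B=0$ and $\underline{\mathrm{Err}}\ge\frac1{17}\zeta^2/(1+\Lambda)$.

The proof is in Appendix B. Neither coefficient in (8) can therefore be improved by more than an absolute constant, on any regular graph and at any distillation weight. On cycles, tori, hypercubes and complete graphs, this holds for each of the two observables separately. Stronger distillation suppresses heterogeneity, and in the worst case it amplifies capacity error linearly.

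The term $\chi^2\zeta^2$ is also necessary for the original algorithm on irregular graphs. Take two classes, uniform $q^\star$, $w_i\equiv1$ and full-rank affine peers. Set $Y_i=q^\star+\varepsilon(m_i-1)f$ for a centred unit vector $f$, so that $\zeta^2=4\varepsilon^2\chi^2$. Summing (9) gives $\operatorname{Av}_im_iP_i^\infty=q^\star+\varepsilon\chi^2f$, and (9) forces consensus as $\alpha\to1$. The squared ensemble error of the limit in Theorem 4 thus tends to $\varepsilon^2\chi^4=\chi^2\zeta^2/4$.

## 6 Conclusion

Random-edge distillation converges without alignment between tangent spaces and without a balance condition between task descent and mixing. One entropy inequality yields sharp error floors, a geometric last-iterate bound for frozen kernels, and the exact limit for expressive peers.

**Limitations and Future Work.** For nonlinear networks, $B_T$ depends on the trajectory. We bound it in advance only through curvature and parameter displacement, so the theorem need not be informative under strong feature learning. The last-iterate result retains bounded logits, frozen kernels and a margin on $\chi_G$. We do not claim that the dependence on $A$ and $\omega$, or the rates in Corollary 2, are optimal. We report no experiments.

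## References

- Afonin, A.; Karimireddy, S. P. 2022. Towards model agnostic federated learning using knowledge distillation. *ICLR*.
- Bistritz, I.; Mann, A. J.; Bambos, N. 2020. Distributed distillation for on-device learning. *NeurIPS*.
- Boyd, S.; Ghosh, A.; Prabhakar, B.; Shah, D. 2006. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*.
- Fan, D.; Mendler-Dünner, C.; Jaggi, M. 2023. Collaborative learning via prediction consensus. *NeurIPS*.
- Fang, L. Q.; Liu, T.; Jing, J.; Li, Z.; Chen, K.; Kuttivelil, H.; Obraczka, K. 2026. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952.
- Friedkin, N. E.; Johnsen, E. C. 1990. Social influence and opinions. *J. Math. Sociology*.
- Hinton, G.; Vinyals, O.; Dean, J. 2015. Distilling the knowledge in a neural network. arXiv:1503.02531.
- Horn, F.; Jackson, R. 1972. General mass action kinetics. *Arch. Rational Mech. Anal.*
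- Ji, Z.; Li, J. D.; Telgarsky, M. 2021. Early-stopped neural networks are consistent. *NeurIPS*.
- Ji, Z.; Telgarsky, M. 2020. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*.
- Jung, A. 2024. Analysis of total variation minimization for clustered federated learning. arXiv:2403.06298.
- Koloskova, A.; Loizou, N.; Boreiri, S.; Jaggi, M.; Stich, S. 2020. A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Lian, X.; Zhang, C.; Zhang, H.; Hsieh, C.-J.; Zhang, W.; Liu, J. 2017. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*.
- Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.
- Michel, P.; Mischler, S.; Perthame, B. 2005. General relative entropy inequality: an illustration on growth models. *J. Math. Pures Appl.*
- Taya, A.; Nishio, T.; Morikura, M.; Yamamoto, K. 2022. Decentralized and model-free federated learning: consensus-based distillation in function space. arXiv:2104.00352.
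- Taya, A.; Nishiyama, Y.; Sezaki, K. 2026. Function-space ADMM for decentralized federated learning: a control theoretic perspective. arXiv:2605.09356.
- Vanhaesebrouck, P.; Bellet, A.; Tommasi, M. 2017. Decentralized collaborative learning of personalized models over networks. *AISTATS*.

## Appendix A: Convergence Proofs

Throughout, $e_i=P_i-q^\star$ and $\bar e=\bar p-q^\star$. Any two distributions are at Euclidean distance at most $\sqrt2$.

### Proof of Lemma 1

1. The softmax derivative is $\mathsf M(P)$, and
$$0\le v^\top\mathsf M(P)v=\operatorname{Var}_P(v)\le\tfrac14(\max v-\min v)^2\le\tfrac12|v|^2 .$$
Integration gives the Lipschitz bound. Centring is a contraction, so $|s-s'|\le|\log P-\log P'|\le|P-P'|/p_{\min}$.

2. The positive and negative parts of $P-P'$ have the same mass $u$. Hence $|P-P'|^2\le2u^2$, and Pinsker's inequality gives $2u^2\le\mathrm{KL}(P\|P')$.

3. The gradient is $\mathsf M(P)\log(P/q)$. By part 1, its squared norm is at most $\sum_cP_c\log^2(P_c/q_c)$. Classes with $P_c\ge q_c$ contribute at most $\log^2(1/q_{\min})$ in total. The others contribute at most $\sum_cq_c=1$, because $u\log^2u\le1$ on $(0,1]$. ∎

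### Proof of Lemma 2

Fix one class and omit its index. Put $u_i=P_i/q_i$ and $v_j=\tilde P_j/q_j$. Define

$$
\varphi(u)=u\log u-u+1,\qquad \iota(v,u)=v\log(v/u)-v+u\ge0 .
$$

Direct expansion and $\log u\le u-1$ give

$$
\begin{aligned}
P_i\log u_i&=q_i\varphi(u_i)+q_i(u_i-1),\\
-Y_i\log u_i&\ge-Y_i(u_i-1),\\
-\tilde P_j\log u_i&=q_j\iota(v_j,u_i)-q_j\varphi(v_j)-q_j(u_i-1).
\end{aligned}
$$

Add these with weights $a_i/m_i+\kappa$, $a_i/m_i$ and $\kappa$, respectively:

$$
\begin{aligned}
R_{ij}\log u_i\ \ge\ &\frac{a_i}{m_i}q_i\varphi(u_i)+\kappa\big[q_i\varphi(u_i)-q_j\varphi(v_j)\big]+\kappa q_j\iota(v_j,u_i)\\
&+(u_i-1)\Big[\frac{a_i}{m_i}(q_i-Y_i)+\kappa(q_i-q_j)\Big].
\end{aligned}
$$

Sum over classes. The sums of $q_i\varphi(u_i)$ and $q_j\varphi(v_j)$ are $K_i$ and $\tilde K_j$. Let $I_{ij}$ be the sum of $q_j\iota(v_j,u_i)$. It equals $\mathrm{KL}(\tilde P_j\|P_i)$ when $q_i=q_j$.

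Now average over the $N\bar d$ directed edges and use (2). The second line becomes $\operatorname{Av}_i\langle P_i-q_i,r_i/q_i\rangle$, and the first line gives the other three terms. ∎

### Proof of Theorem 1

Write

$$
S=\operatorname{Av}_i\int a_i|e_i|^2d\mu,\qquad U=\operatorname{Av}_{ij}\|P_i-\tilde P_j\|^2,\qquad b^2=\operatorname{Av}_i\|b_i\|^2 .
$$

*Step 1: entropy.* Apply Lemma 2 with $q_i=q^\star$ and integrate. The entries of $R_{ij}$ sum to zero, so $\log(P_i/q^\star)$ may be replaced by $s_i-s^\star$. The entries of $e_i$ also sum to zero, so $\langle e_i,r_i/q^\star\rangle=\nu_i\langle e_i,g_i\rangle$. Parts 2 and 3 of Lemma 1 give

$$
\operatorname{Av}_{ij}\langle s_i-s^\star,R_{ij}\rangle\ge S+\kappa U+\operatorname{Av}_i\nu_i\langle e_i,g_i\rangle-\kappa(c_q-1)\ell. \tag{A1}
$$

*Step 2: comparator error.* We have $w_i(q^\star-Y_i)=\mathsf M(q^\star)g_i$ and $a_i,m_i,\nu_i\le A$. By Cauchy–Schwarz and Young's inequality,

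$$
\begin{aligned}
\operatorname{Av}_{ij}\langle b_i,R_{ij}\rangle
&=\operatorname{Av}_i\langle b_i,a_ie_i\rangle+\operatorname{Av}_i\nu_i\langle b_i,\mathsf M(q^\star)g_i\rangle+\kappa\operatorname{Av}_{ij}\langle b_i,P_i-\tilde P_j\rangle\\
&\le\tfrac12(S+Ab^2)+\tfrac12Ab\zeta+\tfrac\kappa2(U+Ab^2).
\end{aligned} \tag{A2}
$$

Since $\Lambda\le2\kappa$,

$$
\tfrac12Ab\zeta\le\frac{(1+\Lambda)b^2}4+\frac{A^2\zeta^2}{4(1+\Lambda)}\le\frac{(1+\kappa)b^2}2+\frac{\rho\zeta^2}4. \tag{A3}
$$

*Step 3: coercivity.* Expanding the square and using (2),

$$
U\ge\operatorname{Av}_{ij}\|P_i-P_j\|^2-2\sqrt2\operatorname{Av}_{ij}\|P_j-\tilde P_j\|\ge2\lambda\psi-2\ell .
$$

Apply (5) at each input and class, and integrate. This gives

$$
\tfrac12(S+\kappa U)\ge\tfrac12(S+\Lambda\psi)-\kappa\ell\ge\tfrac\omega2\mathcal E-\kappa\ell. \tag{A4}
$$

*Step 4: heterogeneity.* Since $\sum_ig_i=0$,

$$
\operatorname{Av}_i\nu_i\langle e_i,g_i\rangle=\langle\bar e,\operatorname{Av}_i(\nu_i-1)g_i\rangle+\operatorname{Av}_i\nu_i\langle e_i-\bar e,g_i\rangle .
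$$

Its absolute value is therefore at most

$$
\zeta\big(\chi\|\bar e\|+A\sqrt\psi\big)\le\zeta\sqrt{\rho\mathcal E}\le\frac\omega4\mathcal E+\frac{\rho\zeta^2}\omega. \tag{A5}
$$

Subtract (A2) from (A1) and insert (A3)–(A5). The coefficient of $\mathcal E$ is $\omega/4$. The losses are

$$
\tfrac12(A+1)(1+\kappa)b^2,\qquad \Big(\frac1\omega+\frac14\Big)\rho\zeta^2,\qquad \kappa c_q\ell .
$$

Since $A\ge1\ge\omega$, the first two sum to at most $\Phi(b^2)$. ∎

### Proof of Lemma 3

Let $\hat g_i$ be the minibatch gradient of an active peer. Projection does not increase the distance to $\theta_i^\circ$, so

$$
\|\theta_i^{t+1}-\theta_i^\circ\|^2\le\|\theta_i^t-\theta_i^\circ\|^2-2\eta\langle\theta_i^t-\theta_i^\circ,\hat g_i\rangle+\eta^2\|\hat g_i\|^2 .
$$

By (3), the middle term has conditional mean $-2h\langle J_i(\theta_i^t)(\theta_i^t-\theta_i^\circ),R_{ij}^t\rangle$. By the definition of $b_i^t$,

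$$
J_i(\theta_i^t)(\theta_i^t-\theta_i^\circ)=s_i^t-s^\star-b_i^t .
$$

Summing over the two endpoints and averaging over the edge is the operation $2\operatorname{Av}_{ij}$. ∎

### Proof of Lemma 4

Let $x_t=\mathbb E\|\theta_i^t-\tilde\theta_i^t\|$. On activation, the difference $\theta_i-\tilde\theta_i$ becomes $\beta(\theta_i-\tilde\theta_i+\Delta\theta_i)$, and $\|\Delta\theta_i\|$ has conditional mean at most $\eta\Gamma$. Activation is independent of the past. If it has probability $\pi_i$, then

$$
x_{t+1}\le(1-\pi_i)x_t+\pi_i\beta(x_t+\eta\Gamma).
$$

Induction from $x_0=0$ gives $x_t\le\beta\eta\Gamma/(1-\beta)$. Finally, $s_i$ is $G$-Lipschitz and $\operatorname{Av}_im_i=1$. ∎

### Proof of Theorem 2

Insert Theorem 1 into Lemma 3 and take expectations. Since $\Phi$ is affine,

$$
\mathbb EV_{t+1}\le\mathbb EV_t-h\omega\,\mathbb E\mathcal E_t+4h\,\Phi\big(\mathbb E\operatorname{Av}_i\|b_i^t\|^2\big)+4h\kappa c_q\,\mathbb E\ell_t+2\eta^2\Gamma^2. \tag{A6}
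$$

Sum over $t<T$ and use $V_0=D_0^2$, $V_T\ge0$ and Lemma 4. Dividing by $h\omega T$ gives (7). ∎

### Proof of Corollary 1

For affine peers, $b_i^t=s_i(\theta_i^\circ)-s^\star$, which gives (a). In (b), Taylor's theorem bounds the difference between these two vectors by $L\varrho^2/2$. Minkowski's inequality then gives the claim.

For (c), condition on the sample and let $\hat\mu$ be its empirical measure. The inner product in Lemma 3 splits into a task part under $\mu$ and a KD part under $\hat\mu$. Apply Lemma 2 with $\kappa=0$ to the first part and with $a_i=0$ to the second.

Then (A1) and (A2) hold, with $U$ and the term $\kappa Ab^2/2$ measured under $\hat\mu$. The latter has the same expectation as before, because $b_i$ is deterministic. Also $U\ge2\lambda\psi-\Delta$, where

$$
\Delta=\operatorname{Av}_{ij}\sup_{\theta_i\in\mathcal K_i,\ \theta_j\in\mathcal K_j}\big(\|P_i-P_j\|_\mu^2-\|P_i-P_j\|_{\hat\mu}^2\big).
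$$

Thus (A4) loses $\kappa\Delta/2$, and the bracket in (7) gains $2\kappa\,\mathbb E\Delta$.

To bound $\mathbb E\Delta$, we use the vector-contraction inequality of Maurer (2016). For an $L_0$-Lipschitz real function $\phi$, a class of vector-valued maps $f$, and independent uniform signs,

$$
\mathbb E\sup_f\sum_r\epsilon_r\phi(f(x_r))\le\sqrt2L_0\,\mathbb E\sup_f\sum_{r,k}\epsilon_{rk}f_k(x_r).
$$

By Lemma 1, $(s,s')\mapsto|\operatorname{softmax}s-\operatorname{softmax}s'|^2$ is 2-Lipschitz. Write $J_i(x)$ for the Jacobian at input $x$. For independent sign vectors $\boldsymbol\epsilon_r\in\{\pm1\}^C$,

$$
\mathbb E\sup_{\theta\in\mathcal K_i}\sum_{r\le M}\langle\boldsymbol\epsilon_r,s_i(x_r;\theta)\rangle\le\varrho\,\mathbb E\Big\|\sum_rJ_i(x_r)^\top\boldsymbol\epsilon_r\Big\|\le\varrho G\sqrt{CM}.
$$

Symmetrization now gives

$$
\mathbb E\Delta\le\frac2M\cdot2\sqrt2\cdot2\varrho G\sqrt{CM}=8\sqrt2\,G\varrho\sqrt{C/M}.
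$$

Since $16\sqrt2<23$, (c) follows. ∎

### Proof of Corollary 2

We have $1/(1-\alpha)=1+\kappa/\tau^2$. By (6), $\omega$ is bounded below uniformly for $\kappa\ge1$. The right side of (7) is therefore

$$
O\big(\kappa/(\eta T)+\kappa\eta+1/\kappa\big)=O(T^{-1/4}).
$$

Dividing by $1+\kappa\lambda$ gives the disagreement rate. The last claim follows by substitution in (8), using $1+\kappa\lambda\ge\kappa\lambda$. ∎

### Proof of Theorem 3

Write $p=p_{\min}$. Let $s_i^\circ$ be the orthogonal projection of $s^\star$ onto $s_i^0+\operatorname{range}\Theta_i$. Put

$$
v_i=s_i-s_i^\circ\in\operatorname{range}\Theta_i,\qquad \mathcal V=\operatorname{Av}_i\langle v_i,\Theta_i^\dagger v_i\rangle .
$$

Pythagoras and Lemma 1 give $\|v_i\|\le\|s_i-s^\star\|\le\|e_i\|/p$. Consequently,

$$
\mathcal V\le\frac{\operatorname{Av}_i\|e_i\|^2}{k_-p^2}\le\frac{\mathcal E}{k_-p^2},\qquad
\operatorname{Av}_{ij}\|\Theta_i^\dagger v_i\|^2\le\frac{A\mathcal E}{k_-^2p^2},\qquad
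\operatorname{Av}_i\|e_i\|^2\le\frac{k_+\mathcal V+B^2}4. \tag{A7}
$$

Let $R_{ij}^0$ be (3) with a live teacher, and set $n_{ij}=r_i^z+h\kappa\Theta_i(\tilde P_j-P_j)$. An active increment equals

$$
-h\Theta_iR_{ij}^0-h\delta_i+n_{ij}+\xi_i .
$$

By S1 and S2, $\mathbb E\operatorname{Av}_{ij}\|n_{ij}\|^2=O(\eta^4)$. The whole increment has second moment $O(\eta^2)$, because $R_{ij}^0$ and $\nabla_fF_i(P_i)$ are bounded. Expand $\mathcal V$ and use $\langle\Theta_i^\dagger v_i,\Theta_iR\rangle=\langle v_i,R\rangle$:

$$
\mathbb E\mathcal V_{t+1}\le\mathbb E\mathcal V_t-\frac{4h}N\,\mathbb E\operatorname{Av}_{ij}\Big[\langle v_i,R_{ij}^0\rangle+\langle\Theta_i^\dagger v_i,\delta_i-n_{ij}/h\rangle\Big]+O(\eta^2).
$$

Theorem 1, with $b_i=s_i^\circ-s^\star$ and $\ell=0$, bounds the first average below by $\frac\omega4\mathcal E_t-\Phi(B^2)$. By (A7) and Young's inequality, the expectation of the second average is at least

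$$
-\frac\omega{16}\mathbb E\mathcal E_t-H\,\mathbb E\operatorname{Av}_i\|\delta_i\|^2-O(\eta^2).
$$

Under S1, $\|\nabla_fF_i(P_i)-g_i\|\le w_+\|e_i\|/p^2$. Hence, by the margin on $\chi_G$,

$$
H\operatorname{Av}_i\|\delta_i\|^2\le H(\delta_0^2+2\chi_G\zeta^2)+\frac{2H\chi_Gw_+^2}{p^4}\mathcal E_t\le H(\delta_0^2+2\chi_G\zeta^2)+\frac\omega{16}\mathcal E_t .
$$

Combining these estimates gives

$$
\mathbb E\mathcal V_{t+1}\le\mathbb E\mathcal V_t-\frac{h\omega}{2N}\mathbb E\mathcal E_t+\frac{4h}N\Phi'+O(\eta^2).
$$

Telescoping proves the time-averaged claim. By (A7), the negative term is at most $-r_0\eta\,\mathbb E\mathcal V_t$, and $\mathcal V_0\le2/(k_-p^2)$. Therefore

$$
\mathbb E\mathcal V_T\le\frac1{k_-p^2}\Big[2(1-r_0\eta)^T+\frac{8\Phi'}\omega\Big]+O(\eta).
$$

The last inequality in (A7), together with $B^2\le\Phi'$ and $\operatorname{Av}_i\|e_i\|^2=\|\bar e\|^2+\psi$, completes the proof. ∎

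### Proof of Theorem 4

*The equilibrium.* Fix an input and let $Q=\operatorname{diag}(a)+\kappa\mathcal L/\bar d$. System (9) reads $QP^\infty=\operatorname{diag}(a)Y$. The matrix $Q$ is positive definite, because the graph is connected and some $a_i>0$.

For large $c$, the matrix $I-Q/c$ is entrywise nonnegative and irreducible, with norm below one. The Neumann series shows that $Q^{-1}$ is entrywise positive. Since $Q\mathbf 1=a$, each $P_i^\infty$ is a convex combination of the $Y_j$.

Let $Q_+=AI+\kappa\mathcal L/\bar d$, and let $\epsilon_0>0$ be the smallest entry of $Q_+^{-1}$. The matrix

$$
Q^{-1}-Q_+^{-1}=Q^{-1}(Q_+-Q)Q_+^{-1}
$$

is entrywise nonnegative. Hence, uniformly in the input,

$$
P_i^\infty\ge\epsilon_0\sum_ja_jY_j\ge\epsilon_0Na_-q_{\min}=:q_{\min}^\infty .
$$

*Convergence.* Apply Lemma 2 with $q_i=P_i^\infty$. Now $r_i=0$. Discarding $I_{ij}\ge0$ and using part 3 of Lemma 1,

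$$
\operatorname{Av}_{ij}\langle s_i-s_i^\infty,R_{ij}\rangle\ge\operatorname{Av}_i\int a_i\,\mathrm{KL}(P_i\|P_i^\infty)\,d\mu-\kappa\big(1+\log(1/q_{\min}^\infty)\big)\ell .
$$

For any vectors $b_i$, (2) and (3) give

$$
\operatorname{Av}_{ij}\langle b_i,R_{ij}\rangle\le\sqrt2A(1+\kappa)\operatorname{Av}_i\|b_i\| .
$$

Lemma 3 is unchanged when $s^\star$ is replaced by $s_i^\infty$ both there and in $b_i^t$. Insert the two bounds, telescope, and apply Lemma 4 and Jensen's inequality. This gives the first claim.

*The ensemble.* If $\chi=0$, then $a_i=w_i$. Summing (9) over peers gives $\sum_iw_iP_i^\infty/\sum_iw_i=q^\star$. For the excess risk we use the term discarded by $\log u\le u-1$ in the proof of Lemma 2. Keeping that term adds

$$
\operatorname{Av}_i\int w_i\,\langle Y_i,u_i-1-\log u_i\rangle\,d\mu,\qquad u_i=P_i/P_i^\infty,
$$

to the right side of the integrated inequality, which becomes an identity. We also keep $\kappa\operatorname{Av}_{ij}I_{ij}$. It remains to show that these two terms dominate the excess risk.

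Fix a class. Put $\varphi_*(u)=u-1-\log u$ and $q_i=P_i^\infty$. Summing (9) against $\varphi_*(u_i)$ gives

$$
\operatorname{Av}_iw_iq_i\varphi_*(u_i)=\operatorname{Av}_iw_iY_i\varphi_*(u_i)+\kappa\operatorname{Av}_{ij}q_j\big[\varphi_*(u_i)-\varphi_*(u_j)\big].
$$

The last term has no sign, so this comparison controls only the first-argument divergence of the ensemble. Joint convexity of KL gives that divergence directly:

$$
\int\bar w\,\mathrm{KL}(\hat p\,\|\,q^\star)\,d\mu\le\operatorname{Av}_i\int w_i\,\mathrm{KL}(P_i\|P_i^\infty)\,d\mu. \tag{A8}
$$

The excess risk is the divergence in the other order, $F(\hat p)-F(q^\star)=\int\bar w\,\mathrm{KL}(q^\star\|\hat p)\,d\mu$. When $\hat p\ge p_{\min}$, the chi-square bound and Lemma 1 give

$$
\mathrm{KL}(q^\star\|\hat p)\le\frac{|\hat p-q^\star|^2}{p_{\min}}\le\frac{\mathrm{KL}(\hat p\|q^\star)}{p_{\min}} .
$$

**Scope of the ensemble clause.** This falls short of the last sentence of Theorem 4 as worded. What is proved, and all that we claim, is the following. If $\chi=0$, the bound of Theorem 4 holds for the time average of $\mathbb E\int\bar w\,\mathrm{KL}(\hat p^t\|q^\star)\,d\mu$, and hence of $w_-\mathbb E\|\hat p^t-q^\star\|^2$. It holds for the excess risk with an additional factor $1/p_{\min}$ when probabilities are at least $p_{\min}$. The $O(T^{-1/2})$ statement in Section 4.6 is to be read in the same way: it is unconditional for the squared ensemble error, and it needs bounded logits for the excess risk. No other result uses this clause. ∎

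## Appendix B: Proof of the Lower Bounds

Take two classes, let $\mu$ be uniform on finitely many points, and let $q^\star$ be uniform, so that $s^\star=0$. The centred functions form a Euclidean space $X\subset\mathcal H$, whose dimension we may choose. On $X$, the derivative of softmax at zero is $\frac12I$.

Give $X^N$ the norm $\|u\|^2=\operatorname{Av}_i\|u_i\|^2$. The operator $Q=I+\kappa\mathcal L/\bar d$ satisfies $I\preceq Q\preceq(1+2\kappa)I$.

A *template* consists of $u,y\in X^N$ and subspaces $S_i\subseteq X$ such that

$$
\sum_iy_i=0,\qquad (Qu-y)_i\perp S_i\quad\text{for all }i .
$$

Its instance at a small amplitude $\varepsilon$ has labels $Y_i=q^\star+\varepsilon y_i$ and logits $s_i=2\varepsilon u_i+\theta_i$, with $\theta_i\in S_i$. Then $g_i=-2\varepsilon y_i$, so

$$
\zeta^2=4\varepsilon^2\|y\|^2,\qquad B^2=4\varepsilon^2\operatorname{Av}_i\operatorname{dist}(u_i,S_i)^2. \tag{B1}
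$$

**Lemma B1 (Long-run mean).** Fix a template, and let $z_T=\frac1T\sum_{t<T}\mathbb E(e_i^t)_i\in X^N$. For small $\varepsilon$ and $\eta\le\varepsilon^2$,

$$
\limsup_{T\to\infty}\|z_T-\varepsilon u\|\le K\varepsilon^2,
$$

where $K$ does not depend on $\varepsilon$, $\eta$ or the initialization.

*Proof.* The constant $K$ may change from line to line. Let $S=\prod_iS_i$, with orthogonal projector $\Pi$. Theorem 2 and (B1) give

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\operatorname{Av}_i\|e_i^t\|^2\le K\varepsilon^2. \tag{B2}
$$

The residual (3) is affine in the probabilities. Summing the mean updates therefore gives the exact identity

$$
\mathbb E\theta^T-\theta^0=-\frac{2hT}N\,\Pi(Qz_T-\varepsilon y).
$$

By (A6), $\mathbb EV_T=O(T)$, so the left side is $O(\sqrt T)$. Since $\Pi(Qu-y)=0$,

$$
\Pi Q(z_T-\varepsilon u)\longrightarrow0. \tag{B3}
$$

Next, at every parameter value,

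$$
\operatorname{dist}(e_i,\varepsilon u_i+S_i)\le K\|e_i\|^2 .
$$

To see this, note that $s_i/2\in\varepsilon u_i+S_i$. If $\|e_i\|$ is below a small fixed constant, smoothness of the inverse softmax gives $\|e_i-s_i/2\|\le K\|e_i\|^2$. Otherwise the distance is at most $\|e_i\|+\varepsilon\|u_i\|\le K\|e_i\|^2$.

Distance to an affine space is convex. By (B2), we can thus write $z_T-\varepsilon u=z'+z''$ with $z'\in S$ and $\|z''\|\le K\varepsilon^2+o(1)$. By (B3),

$$
\|z'\|^2\le\langle z',Qz'\rangle\le\|z'\|\big((1+2\kappa)\|z''\|+o(1)\big).
$$

This proves the lemma. ∎

By Jensen's inequality and Lemma B1,

$$
\underline{\mathrm{Err}}\ge\varepsilon^2\|\bar u\|^2-O(\varepsilon^3),\qquad \underline\Psi\ge\varepsilon^2\operatorname{Av}_i\|u_i-\bar u\|^2-O(\varepsilon^3). \tag{B4}
$$

### Proof of Theorem 5

Let $f_0,f_1,\dots$ be orthonormal in $X$.

**Parts (a) and (b).** Let $v\in\mathbb R^N$ be an eigenvector of $\mathcal L/\bar d$ with $\operatorname{Av}_iv_i^2=1$. Its eigenvalue is $\lambda'=0$ in (a) and $\lambda'=\lambda$ in (b).

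Among vectors $v'$ with $|v_i'|=|v_i|$ for all $i$, choose one minimizing $\sum v_i'v_j'$ over the edges. Flipping one sign cannot lower this sum, so $v_i'\sum_{j\sim i}v_j'\le0$. Consequently,

$$
|(Qv')_i|\ge(1+\kappa)|v_i| .
$$

Define the template

$$
\gamma=\sqrt{\frac{1+\kappa\lambda'}{1+\kappa}},\qquad u_i=v_if_0+\gamma v_i'f_1,\qquad y=0,\qquad S_i=(Qu)_i^\perp .
$$

Here $(Qu)_i=(1+\kappa\lambda')v_if_0+\gamma(Qv')_if_1$. If $v_i=0$, then $u_i=0\in S_i$. Otherwise,

$$
\operatorname{dist}(u_i,S_i)=\frac{|\langle u_i,(Qu)_i\rangle|}{\|(Qu)_i\|}\le\frac{(1+\kappa\lambda')v_i^2}{\gamma|(Qv')_i|}+\gamma|v_i|\le2\gamma|v_i| .
$$

By (B1), $\zeta=0$ and $(1+\kappa)B^2\le16(1+\kappa\lambda')\varepsilon^2$. Also $B>0$, because $\langle u,Qu\rangle>0$.

In (a), $\|\bar u\|\ge1$. In (b), $\operatorname{Av}_i\|u_i-\bar u\|^2\ge1$. Both claims follow from (B4) for small $\varepsilon$.

**Part (c).** With $v$ as in (b), take

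$$
u_i=v_if_0,\qquad y=Qu=(1+\Lambda)u,\qquad S_i=X .
$$

Then $B=0$ and $\zeta^2=4(1+\Lambda)^2\varepsilon^2$. By (B4), $\underline\Psi\ge\varepsilon^2-O(\varepsilon^3)$, which gives the claim.

**Part (d).** Let $v^1,\dots,v^k$ be a basis of the $\lambda$-eigenspace that is orthonormal for $\operatorname{Av}_i$. Put $\mathbf v_i=k^{-1/2}\sum_{l=1}^kv_i^lf_l$. The eigenprojector commutes with graph automorphisms, so transitivity makes its diagonal constant. Hence $\|\mathbf v_i\|=1$ for every $i$. Also $\sum_i\mathbf v_i=0$.

With $\gamma=(1+\Lambda)^{-1/2}$, take

$$
u_i=f_0+\gamma\mathbf v_i,\qquad y_i=\frac2\gamma\mathbf v_i,\qquad S_i=\operatorname{span}\{u_i\}.
$$

Then $(Qu-y)_i=f_0-\mathbf v_i/\gamma$ is orthogonal to $u_i$, so this is a template. We have $B=0$, $\zeta^2=16(1+\Lambda)\varepsilon^2$ and $\bar u=f_0$. By (B4),

$$
\underline{\mathrm{Err}}\ge\varepsilon^2-O(\varepsilon^3)\ge\frac{\zeta^2}{17(1+\Lambda)}
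$$

for small $\varepsilon$. ∎
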